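# A Square-Root Law for Sequential Choice Queries in Regret-based Recommender Systems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An optimal recommendation set is known to be an optimal choice query when a single query remains. We ask how much more can be achieved by planning a sequence of $T$ queries with $k\ge4$ options each. We consider additive utilities over $n$ freely configurable attributes, with each weight known to lie in an interval centered at zero, and noiseless responses. For every such prior, we determine the largest guaranteed *reduction* in regret up to a factor polylogarithmic in $n$ and $k$. With weights in $[-1,1]$ and $kT\le n$, it is $\tilde\Theta(T\sqrt k)$. A fixed questionnaire built from Hadamard matrices attains this rate. Our main result is that adaptivity, unlimited lookahead and fictitious products together improve on it by at most a polylogarithmic factor. The proof extends the square-root bound of discrepancy theory from a fixed set of vectors to an adaptive interaction.

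**Categories and Subject Descriptors:** I.2 [Artificial Intelligence]; G.2 [Discrete Mathematics]

**General Terms:** Theory, Algorithms

**Keywords:** preference elicitation, minimax regret, choice queries, discrepancy, lower bounds

## 1. INTRODUCTION

A conversational recommender learns about its user by displaying several products and observing which one she picks. Its designer controls two resources: the number $k$ of products on display and the number $T$ of rounds. Both cost the user effort, so it matters what each one buys.

Viappiani and Boutilier [19] settled the case of one round under the *minimax regret* criterion. They showed that a set of $k$ products minimizing *setwise max regret* is also a myopically optimal query. No other question with $k$ possible answers can do better, since it leads to at most $k$ recommendations. Their theorem does not address longer interactions. A sequence of $T$ queries has $k^T$ outcomes, and one might hope that a well-planned sequence is as good as a recommendation set of that size.

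In this paper, we determine how far planning can go in a basic configuration problem. There are $n$ attributes, every combination of extreme levels is feasible, and each utility weight lies in a symmetric interval. Suppose the intervals are $[-1,1]$, $k\ge4$ and $kT\le n$. We show that the least max regret attainable in $T$ rounds is

$$n-\tilde\Theta(T\sqrt k),$$

where the tilde hides powers of $\ln n$. Thus, when $kT^2$ is below $n$ by a sufficient polylogarithmic factor, $T$ choice queries are worth a recommendation set of size $\tilde\Theta(kT^2)$, far short of $k^T$. We also give the corresponding formula for intervals of arbitrary widths.

The strategy achieving this rate is simple and nonadaptive. Our main contribution is the lower bound on regret. To our knowledge, the best previous limits on the reduction for general $T$ are $O(kT)$, from counting linear constraints, and $O(\sqrt{nT\ln k})$, from counting outcomes. Ours improves on both once $k$ and $n/(kT)$ exceed a constant multiple of $\ln^7n$. For $n=k^2T$, for example, it improves them by a factor $\tilde\Omega(\sqrt k)$.

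## 2. BACKGROUND

We first fix the model, then review related work on elicitation and on discrepancy.

### 2.1 Underlying Decision Problem

The feasible products form a compact set $\mathbf X$ with $\{-1,1\}^n\subseteq\mathbf X\subseteq[-1,1]^n$, where $n\ge2$. This covers both binary and continuous attributes. Utility is $u(x;w)=w\cdot x$, and the system knows only that $w$ lies in

$$W=\prod_{i=1}^n[-a_i,a_i],\qquad a_1\ge\dots\ge a_n>0.$$

We put $a_i=0$ for $i>n$. For instance, an optional feature might have a known price and a value between zero and twice that price. The case $W=[-1,1]^n$ is a standard model of having no prior information [18].

The regret of $x$ at $w$ is

$$\|w\|_1-w\cdot x=\sum_i(|w_i|-w_ix_i),\tag{1}$$

and every term of this sum is nonnegative. For continuous attributes, minimax regret before any query is $\|a\|_1$. For binary attributes, a fair coin toss between opposite products achieves this value in expectation. We use $\|a\|_1$ as our baseline.

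### 2.2 Regret-based Elicitation

Minimax regret was developed for configuration problems by Boutilier et al. [4]. Following [19], the setwise max regret $SMR(\mathbf Z,W)$ is the largest regret, over $w\in W$, of the best product in $\mathbf Z$. A *choice query* asks the user for a utility-maximizing element of $\mathbf Z$. The least worst-case regret after one query of size $k$ equals the least $SMR$ of a set of size $k$ [19]. A Bayesian counterpart also holds [20].

Vayanos et al. [18] formulate multi-round elicitation with pairwise comparisons as a robust optimization problem and develop solution methods. Conjoint analysis uses both fixed designs [10] and adaptive polyhedral methods [17]. Our concern is the value of the optimal sequential strategy, regardless of the cost of computing it.

### 2.3 Discrepancy

Spencer [16] showed that for any $k$ vectors in $[-1,1]^n$, some sign vector has inner product $O(\sqrt k)$ in absolute value with each of them. Hadamard matrices show that this is tight [15]. As we will see, these facts settle one round with equal widths. Over several rounds, the adversary must commit to exact inequalities before seeing the later vectors. This differs from online vector balancing [11], where coordinates arrive one at a time and must be signed at once.

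We use the partial coloring theorem of Lovett and Meka [12, Theorem 4] in the following form, obtained by letting its accuracy parameter tend to zero.

*Let $s\in[-1,1]^m$, let $f_j\in\mathbb R^m$ be finitely many vectors, and let $c_j\ge0$ satisfy $\sum_je^{-c_j^2/16}\le m/16$. Then some $s'\in[-1,1]^m$ has at least $m/2$ coordinates equal to $\pm1$ and satisfies $|f_j\cdot(s'-s)|\le c_j|f_j|$ for all $j$.*

Throughout, $|\cdot|$ is the Euclidean norm, $\circ$ is the coordinatewise product, and $[n]=\{1,\dots,n\}$.

## 3. THE VALUE OF CHOICE QUERIES

### 3.1 Sequential Gain

**Definition 1** *A $(k,T)$-strategy asks $T$ choice queries of at most $k$ products each and then recommends some $x\in\mathbf X$. Each decision is a function of the earlier responses. Its* gain *is $\|a\|_1$ minus its largest regret over all $w\in W$ and all responses consistent with $w$. Let $G(k,T)$ be the supremum of the gain. Let $G^+(k,T)$ be the supremum when queries may contain arbitrary vectors of $\mathbb R^n$.*

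With the signs of $w$ fixed, (1) is nondecreasing in every $|w_i|$. Setwise max regret is therefore attained at a vertex of $W$:

**Observation 1** $SMR(\mathbf Z,W)=\|a\|_1-\min_{y\in\{-1,1\}^n}\max_{z\in\mathbf Z}(a\circ y)\cdot z.$

An optimal recommendation set is thus a set of maximum one-sided discrepancy.

Two classical arguments limit the gain over $T$ rounds. First, the user may be indifferent among the options of every query. These ties, together with $w\cdot x=0$, impose at most $(k-1)T+1$ equations. At a vertex of the resulting section of $W$, at most that many weights are not extreme, as in [3]. When all $a_i=1$, this gives $G^+\le(k-1)T+1$.

Second, a strategy has at most $k^T$ recommendations. Take a uniformly random vertex of $W$, discard the first $T$ terms of (1), and apply the usual bound on a maximum of subgaussian variables:

**Observation 2** $G^+(k,T)\le\sum_{i\le T}a_i+\big(2T\ln k\sum_{i>T}a_i^2\big)^{1/2}.$

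We will show that, up to logarithms, only the $kT$ widest intervals matter. Define

$$F(k,T)=\sum_{i\le T}a_i+\Big(T\sum_{T<i\le kT}a_i^2\Big)^{1/2}.$$

### 3.2 Hadamard Questionnaires

We illustrate the idea with 256 continuous attributes, $a_i=1$ and $k=512$. Displaying all sign patterns on nine attributes, with the rest at zero, gains 9. Displaying the rows of a Hadamard matrix and their negatives gains at least 16. We repeat this classical construction on disjoint blocks of attributes.

**Theorem 1** *For $k\ge4$, a strategy whose $T$ queries are fixed in advance and use only products in $\{-1,1\}^n$ has gain at least $F(k,T)/4$.*

**Proof** Let $m$ be the largest power of two with $4m\le k$. Let $I_t=\{t,t+T,\dots,t+(m-1)T\}\cap[n]$. Assign distinct columns of an $m\times m$ Hadamard matrix to the attributes in $I_t$. Query $t$ shows the rows and their negatives on $I_t$, with $+1$ elsewhere. The first query is doubled, so that the attributes outside all blocks are offered both as all $+1$ and as all $-1$. We recommend the concatenation of the chosen parts.

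By orthogonality, the part chosen on $I_t$ has utility at least $|w_{I_t}|$. The part chosen outside the blocks has nonnegative utility. The difference between the $\ell_1$ and $\ell_2$ norms is nondecreasing in each $|w_i|$, so the gain is at least $\sum_t|a_{I_t}|$.

This sum is at least $\sum_{i\le T}a_i$. Since $a$ is nonincreasing and $m>k/8$, we also have

$$|a_{I_t}|^2\ge\frac1T\sum_{T<i\le(m+1)T}a_i^2\ge\frac1{8T}\sum_{T<i\le kT}a_i^2 .$$

Combining the two bounds gives a gain of at least $F/(1+\sqrt8)$. ∎

### 3.3 Limits of Lookahead

Our main result, proved in Section 4, is that no strategy gains much more.

**Theorem 2** *There is an absolute constant $C$ such that, for all $\mathbf X$ and $W$ as in Section 2.1, all $k\ge4$ and all $T\ge1$,*

$$G(k,T)\le G^+(k,T)\le C\big(\ln^{7/2}n+\sqrt{\ln k}\big)\,F(k,T).$$

**Corollary 1** *Let $W=[-1,1]^n$ and $4\le k\le n$.*

*(a) $G(k,T)$ and $G^+(k,T)$ are both $\tilde\Theta(\min\{T\sqrt k,\sqrt{nT},n\})$.*

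*(b) For $0<\varepsilon\le1/4$, the number of rounds needed to guarantee regret at most $(1-\varepsilon)n$ is $\tilde\Theta(1+\varepsilon n/\sqrt k+\varepsilon^2n)$.*

*(c) If $kT^2\le c\,n/\ln^7n$, for a suitable absolute constant $c>0$, the smallest recommendation set with $SMR$ at most $n-G(k,T)$ has size $\tilde\Theta(kT^2)$.*

**Proof** Here $F$ lies between the minimum in (a) and twice that minimum. Theorems 1 and 2 then give (a) and (b). For $4\le K\le n$, the best set of size $K$ has $SMR$ equal to $n-G(K,1)$, which is $n-\Theta(\sqrt K)$ by Theorem 1, Observation 1 and Spencer's theorem. Comparing with the bounds on $G(k,T)$ gives (c). ∎

By contrast, $T$ unrestricted questions with $k$ answers each can locate the user's favorite in any set of size $k^T$. For $n=k^2$, two such questions gain at least $k/4$, while two choice queries gain $\tilde O(\sqrt k)$. For large $k$, the optimality of choice queries among all questions therefore fails at the second round, by a polynomial factor.

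## 4. CONSTRUCTING THE ADVERSARY

Observation 2 proves Theorem 2 when $kT>n$. For $n<8$, we have $G^+\le na_1\le 8F$. We therefore assume $n\ge8$ and $kT\le n$. Fix a strategy, extended arbitrarily to inconsistent responses.

The adversary must find a consistent $w$ that is nearly a vertex of $W$ and has little correlation with the recommendation. It answers according to a random provisional weight vector, using as little noise as it can. A few *heavy* attributes are pushed to their endpoints during the interaction. The remaining *light* attributes are rounded at the end, in the room that the noise has left.

### 4.1 Noise Budgets

We work in $\mathbb R^{2n}$, whose last $n$ coordinates are *slack* coordinates. A vector $v$ represents the weights

$$w(v)_i=a_i\big((1-1/n)v_i+v_{n+i}\big).$$

The utility of any option is then a linear form $f\cdot v$. Let $E_t$ be the span of the forms shown in rounds $1,\dots,t$. Then $\dim E_t\le kt$, and every $f\in E_t$ has at least half of $|f|^2$ on the slack coordinates.

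Set

$$\ell=\ln n,\quad\lambda=\ln(2n+1),\quad\beta=128\ell,\quad\eta=n^{-6},\quad\theta=1/16,$$
$$r=\log_2(\beta n),\qquad\rho=c_0\ell^{-4},\qquad\delta=(2r+1)\rho .$$

We choose the absolute constant $c_0>0$ small enough that

$$\delta\le1/\beta,\qquad\theta^2/(\beta^2\rho)\ge4\lambda,\qquad4\log_2n\,\sqrt{48\delta\ln(48n)}<1/2.\tag{2}$$

Each coordinate has a *budget* $\tau(i)$, and we write $|f|_\tau^2=\sum_i\tau(i)f_i^2$. Slack budgets always equal $\eta$. The other budgets start at $1/n$ and never decrease. A coordinate $i\le n$ is *heavy* if $\tau(i)=\beta$ and *light* otherwise.

To *charge* a light coordinate an amount $c\in[0,1]$ is to replace its budget by $\min\{\beta,(1+c)\tau(i)\}$. Since $1+c\ge2^c$, a coordinate that is still light has been charged less than $r$ in total.

Once query $t$ is known, budgets are updated as follows.

- If $t>1$, charge each light $i$ the amount $\kappa_{t-1}(i)/(2\rho)$, defined below. Then make heavy every coordinate *flagged* in round $t-1$ (see Section 4.3).
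- While some $f\in E_t$ has $\max_{i\text{ light}}|f_i|=1$ and $\sum_{i\text{ not heavy}}\tau(i)f_i^2<1/\rho$, charge each light $i$ the amount $f_i^2$. The sum here includes the slack coordinates.

Call the resulting budgets $\tau_t$ and the heavy set $S_t$. Put $B_t=S_t\setminus S_{t-1}$ and $L_t=E_t+\operatorname{span}\{e_i:i\in S_t\}$, with $S_0=\emptyset$ and $L_0=\{0\}$.

Choose a $\tau_t$-orthonormal basis of the $\tau_t$-orthogonal complement of $L_{t-1}$ in $L_t$. Let $\kappa_t(i)=\sum_\varphi\varphi_i^2$, summed over this basis. Let $\Phi_t$ be the matrix whose rows are all basis vectors chosen in rounds $1,\dots,t$.

The next lemma combines multiplicative updates, as in online set cover [1], with a determinant potential, as in online row sampling [6].

**Lemma 1** *The updates terminate, and the following hold.*

*(a) If $i\in[n]\setminus S_t$ and $f\in L_t$, then $f_i^2\le\rho|f|_{\tau_t}^2$.*

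*(b) $|\Phi_te_i|^2\le\delta$ for $i\in[n]\setminus S_t$, and $|\Phi_te_i|^2\le2/\beta$ for $i\in B_t$.*

*(c) The total budget $M=\sum_{i\le n}\tau_T(i)$ is at most $O(kT\ell^6)+2\beta N_{\rm flag}$, where $N_{\rm flag}$ is the number of flagged coordinates.*

**Proof** Every iteration of the loop charges some light coordinate a full unit. The total number $J$ of iterations over all rounds is therefore at most $n(r+1)$.

Outside $S_t$, each $f\in L_t$ agrees with an element of $E_t$. The stopping condition thus gives (a).

The value $\kappa_t(i)$ is the largest $f_i^2$ over $\tau_t$-unit vectors in the span of the new basis vectors. Hence $\kappa_t(i)\le\rho$ for light $i$, and $\kappa_t(i)\le1/\beta$ for heavy $i$. For $i\in[n]\setminus S_t$, the charges give $\sum_{s<t}\kappa_s(i)\le2\rho r$. This proves the first part of (b). The second follows from the first at time $t-1$ and (2).

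For (c), let $P=I+\sum ff^\top$, summed over the iterations so far. A light coordinate has $P_{ii}\le1+r$. The next $f$ has $|f_i|=1$ at some light $i$, so $f^\top P^{-1}f\ge1/(1+r)$ by Cauchy–Schwarz. All these vectors lie in $E_T$ and satisfy $|f|^2\le2/(\eta\rho)$. Therefore, at the end,

$$\Big(1+\frac1{1+r}\Big)^J\le\det P\le\Big(1+\frac{2J}{\eta\rho}\Big)^{kT}=n^{O(kT)} .$$

So $J=O(kT\ell^2)$. Each iteration adds at most $1/\rho$ to the total budget.

It remains to bound the other charges. We have

$$\sum_{i\le2n}\tau_t(i)\kappa_t(i)=\dim L_t-\dim L_{t-1}\le k+|B_t|.$$

For $i\in B_t$, the largest $f_i^2$ over $\tau_t$-unit vectors is $1/\beta$ in $L_t$, since $e_i\in L_t$. It is at most $\rho$ in $L_{t-1}$, by (a). Hence $\beta\kappa_t(i)\ge1-\beta\rho$, and the light coordinates contribute at most $k+\beta\rho|B_t|$ to the displayed sum. These charges therefore add at most $kT/(2\rho)+\beta|S_T|/2$ to the budget. Since $\beta|S_T|\le M$,

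$$M\le1+J/\rho+kT/(2\rho)+M/2+\beta N_{\rm flag}.$$

This proves (c). ∎

For budgets $\tau$ with $\tau_t\le\tau\le\beta$, the *lift* for $(L_t,\tau)$ is the right inverse $R$ of $\Phi_t$ with range $\tau\circ L_t$. It satisfies $f\cdot R\Phi_tv=f\cdot v$ for all $f\in L_t$.

**Observation 3** *For every $\zeta$, we have $\sum_i(R\zeta)_i^2/\tau(i)\le|\zeta|^2$. Moreover, $|(R\zeta)_i|\le\beta\sqrt\rho\,|\zeta|$ for $i\in[n]\setminus S_t$.*

**Proof** Budgets only increase, and each group of basis vectors is orthogonal to the earlier ones when chosen. Induction on $t$ therefore gives $|\Phi_t^\top c|_\tau\ge|c|$. Write $R\zeta=\tau\circ f$ with $f=\Phi_t^\top c$. Then $|f|_\tau^2=c\cdot\zeta\le|f|_\tau|\zeta|$, which gives the first claim. Lemma 1(a) gives the second. ∎

### 4.2 Keeping Room to Round

We measure the room available to the adversary by comparing its distribution with a Gaussian.

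**Definition 2** *Let $\nu$ be a distribution on an affine Euclidean space. Its* deficit *$D(\nu)$ is its Kullback–Leibler divergence from the standard Gaussian on that space with the same mean. In dimension zero, $D=0$.*

We write $\nu'\preceq\nu$ if $\mathbb E_{\nu'}\psi\le\mathbb E_\nu\psi$ for every convex $\psi$. In that case the two distributions have the same mean, and any closed convex set supporting $\nu$ also supports $\nu'$.

In Lemmas 2–4, $\nu$ has compact support and finite deficit. We first show that an affine function can be *pinned* at its mean at no cost. The proof is the usual convexity argument for entropy under averages of transport maps (cf. [14]).

**Lemma 2** *For any nonconstant affine function $y$, there is $\nu'\preceq\nu$ on the hyperplane $\{y=\mathbb E_\nu y\}$ with $D(\nu')\le D(\nu)$.*

**Proof** After rescaling $y$, take orthonormal coordinates $(y,z)$ centered at the mean, with $z\in\mathbb R^m$. The case $m=0$ is trivial. Let $U$ be uniform on $(0,1)^m$ and independent of $y$. Generate $z=Q^y(U)$ by successive conditional quantiles, so that $Q_j^y$ depends on $U_1,\dots,U_j$ and is strictly increasing in $U_j$.

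Put $z'=\bar Q(U)$, where $\bar Q=\mathbb E_yQ^y$. Then $(0,z')=\mathbb E[(y,z)\mid U]$, so its distribution $\nu'$ satisfies $\nu'\preceq\nu$.

A quantile function $Q$ with $Q'>0$ almost everywhere defines a distribution with differential entropy $h=\int_0^1\ln Q'$. The map $\bar Q$ is again triangular and strictly increasing in each last argument. Fatou's lemma gives $\partial_j\bar Q_j\ge\mathbb E_y\partial_jQ_j^y$. By the chain rule and Jensen's inequality,

$$h(z')=\sum_j\mathbb E\ln\partial_j\bar Q_j\ge\sum_j\mathbb E\ln\partial_jQ_j^y=h(z\mid y).$$

Also $\mathbb E|z'|^2\le\mathbb E|z|^2$. Hence

$$D(\nu')\le\tfrac12\mathbb E|z|^2-h(z\mid y)+\tfrac m2\ln2\pi .$$

The right side is $D(\nu)$ minus the deficit of $y$, which is nonnegative. ∎

The next lemma drives a batch of attributes to their endpoints and charges failures to a decrease in deficit. It uses Eldan's stochastic localization [9], in its interpretation as noisy observation [8].

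**Lemma 3** *Let $y_1,\dots,y_m$ be affine functions with means in $[-1,1]$. Suppose that for each $i$ there is a direction $b_i$ of the space, with $|b_i|^2\le\sigma$, along which $y_i$ has slope 1 and every other $y_j$ has slope 0. Then there is a random distribution $\nu^*$, on a common level set of the $y_i$ with all levels in $[-1,1]$, such that the mixture $\mathbb E\nu^*$ satisfies $\mathbb E\nu^*\preceq\nu$ and*

$$\mathbb E\big[D(\nu^*)+N/32\big]\le D(\nu)+me^{-1/(64\sigma)} .$$

*Here $N$ is the number of levels different from $\pm1$.*

**Proof** Draw $\xi\sim\nu$. During the time interval $[0,\sigma]$, observe each unpinned $y_i(\xi)$ in independent unit white noise, and maintain the posterior. When the posterior mean $\bar y_i$ reaches $\pm1$, pin $y_i$ using Lemma 2 and redraw $\xi$ from the new distribution. At time $\sigma$, pin all remaining functions. Observation preserves the mixture, and pinning decreases it in the order $\preceq$.

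We also write $y_i$ for the linear part of $y_i$. During this process, deficits and pins are taken in the inner product $H$ given by $H_0=I$ and $dH=\sum_{i\text{ unpinned}}y_iy_i^\top ds$, restricted to the current affine space. Once all the functions are pinned, this is the original inner product.

Let $\Sigma$ be the posterior covariance and $V=H^{-1}$. Between pins, the posterior satisfies the filtering equation

$$d\nu_s=\nu_s\sum_i(y_i-\bar y_i)\,d\omega_i,$$

where $\omega$ is a standard Brownian motion and sums run over unpinned indices. By Itô's formula:

- $d\bar y_i=\sum_j(y_i^\top\Sigma y_j)\,d\omega_j$;
- $\Sigma$ has drift $-\sum_i\Sigma y_iy_i^\top\Sigma$;
- the entropy $h$ has drift $-\frac12\sum_iy_i^\top\Sigma y_i$.

The deficit equals $\frac12\operatorname{tr}(H\Sigma)-\frac12\ln\det H-h$ plus a constant. Its drift is therefore

$$-\frac12\sum_iy_i^\top(\Sigma-V)H(\Sigma-V)y_i\le-\frac12\sum_i\frac{(y_i^\top\Sigma y_i-y_i^\top Vy_i)^2}{y_i^\top Vy_i}.\tag{3}$$

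While $i$ is unpinned, $b_i$ remains a direction of the current space and $b_i^\top Hb_i\le2\sigma$. Thus $y_i^\top Vy_i\ge1/(2\sigma)$.

Call $i$ *thin* when $y_i^\top\Sigma y_i\le1/(4\sigma)$. A thin index contributes at most $-1/(16\sigma)$ to (3). Let $N_1$ count the indices that are thin and unpinned for total time at least $\sigma/2$. The deficit is nonnegative and does not increase at pins, so

$$\mathbb E[D(\nu^*)+N_1/32]\le D(\nu).$$

For any other index that fails to reach $\pm1$, the quadratic variation $[\bar y_i]$ is at least $(\sigma/2)(4\sigma)^{-2}=1/(32\sigma)$. Now $\bar y_i$ is a continuous martingale in $[-1,1]$, so $\cos(\bar y_i)\,e^{[\bar y_i]/2}$ is a positive local martingale. This event therefore has probability at most $e^{-1/(64\sigma)}/\cos1$. Summing over $i$ completes the proof. ∎

Finally, a small deficit lets us round almost all light attributes without contradicting any response.

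**Lemma 4** *Let $\nu$ have mean $p$ and deficit $D$ on an affine space $p+A$. Suppose it is supported in a polyhedron $K\subseteq p+A$ defined by at most $n$ inequalities. Let $b_1,\dots,b_m\in A$, with $m\le n$ and $|b_i|^2\le\delta$. For any $s\in[-1,1]^m$ and $c\in\mathbb R^m$, there is $\Delta$ such that*

$$s+\Delta\in[-1,1]^m,\qquad c\cdot\Delta=0,\qquad p+\sum_i\Delta_ib_i\in K,$$

*and at most $48(4D+1)$ coordinates of $s+\Delta$ differ from $\pm1$.*

**Proof** Since $\nu$ has a density, $p$ is interior to $K$ in $p+A$. In a regular exponential family, every interior point of the convex support is the mean of some member [5]. Hence some exponential tilt $\nu^\circ$ of the standard Gaussian restricted to $K$ has mean $p$. It is log-concave, and $D(\nu^\circ)=D-\mathrm{KL}(\nu\|\nu^\circ)\le D$.

Let $\alpha_j$ be the eigenvalues of its covariance. Gaussians maximize entropy for a given covariance, so

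$$D\ge\tfrac12\sum_j(\alpha_j-1-\ln\alpha_j).$$

At most $4D$ eigenvalues are therefore below $1/4$. Let $A'$ be spanned by the eigenvectors of the others.

A nonnegative log-concave variable has mean at least its standard deviation [2]. Applying this to the slack of a defining inequality shows that its slack at $p$ is at least $|g|/2$, where $g$ is the projection of its normal onto $A'$.

We round in phases. Suppose $m'>48(4D+1)$ coordinates are still fractional. Apply the partial coloring theorem to these coordinates with the following constraints.

- With threshold zero, require the increment to be orthogonal to $c$ and its image $\sum_i\Delta_ib_i$ to lie in $A'$. These are at most $4D+1$ constraints.
- With threshold zero, require orthogonality to the top $\lfloor m'/48\rfloor$ eigenvectors of the Gram matrix of the remaining $b_i$. Its other eigenvalues are at most $48\delta$.
- For each inequality, take the vector $(g\cdot b_i)_i$ projected away from those eigenvectors, with threshold $4\sqrt{\ln(48n)}$. This vector has norm at most $\sqrt{48\delta}\,|g|$.

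Each group contributes at most $m'/48$ to $\sum_je^{-c_j^2/16}$, so the theorem applies. There are at most $\log_2n$ phases. By (2), their total effect on each inequality is at most $|g|/2$. ∎

### 4.3 Answering the Queries

The adversary maintains a random vector $\xi$ with one coordinate for each row of $\Phi_t$. It also keeps a *record*, consisting of its responses and some bookkeeping symbols. The queries, budgets, flags and bases are functions of the record.

Let $q=\mathbb E[\xi\mid\text{record}]$ and let $R$ be the current lift. The provisional vector is

$$v=\mu+R(\xi-q).\tag{4}$$

Initially $\xi$ is empty and $\mu=0$. Whenever a new symbol changes $q$ by $\Delta q$, we add $R\Delta q$ to $\mu$. This leaves $v$ unchanged. Both $q$ and $\mu=\mathbb E[v\mid\text{record}]$ are martingales, with $q$ padded by zeros as its dimension grows.

Let $\nu$ be the conditional distribution of $\xi$ given the record and the outcomes of all previous applications of Lemma 3. Round $t$ has five steps.

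1. **Update the budgets** as in Section 4.1.

2. **Change the lift.** Let $R'$ be the lift for $(L_{t-1},\tau_t)$. While some $i\in[n]\setminus S_{t-1}$ has $|(R'(\xi-q))_i|>\theta$, record the first such $i$ and the sign of that entry. When there is none, record a stop symbol. Then replace $R$ by $R'$ in (4). Flag each $i\in[n]\setminus S_t$ with $|\mu_i|>1/2$.

3. **Add noise.** Append a fresh vector $g$ to $\xi$, and let $R$ be the lift for $(L_t,\tau_t)$. This adds $\sum_jg_j\,\tau_t\circ\varphi_j$ to $v$, where the $\varphi_j$ are the new basis vectors. We take $g$ to be standard Gaussian, conditioned on $|g|^2\le8n$ and on no light coordinate of $v$ moving by more than $\theta$.

4. **Fix the new heavy attributes.** Apply Lemma 3 to $\nu$ and the functions $v_i$, $i\in B_t$, with $b_i=\Phi_te_i$ and $\sigma=2/\beta$.

5. **Respond.** Choose and record the first option that maximizes utility under $w(v)$.

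**Lemma 5** *This process is well defined. After every round, $v$ satisfies all responses given so far, and $|v_i|\le1$ for $i\le n$.*

**Proof** We always have $|\xi|^2\le8nT$, since Step 4 preserves convex constraints. Each index recorded in Step 2 raises the conditional essential infimum of one of the finitely many variables $\pm(R'\xi)_i$ by at least $\theta$. The record therefore has bounded length.

In Step 3, the unconditioned change in a light coordinate has variance $\tau_t(i)^2\kappa_t(i)\le\beta^2\rho$. By (2), a union bound and Markov's inequality, the conditioning event has probability at least $1/2$. It is symmetric, so $g$ has mean zero.

Steps 2 and 3 preserve $f\cdot v$ for all $f\in L_{t-1}$. They thus preserve the earlier responses and the values of earlier heavy coordinates. Step 4 preserves these as well, because they are convex constraints.

After Step 2, we have $|v_i-\mu_i|\le2\theta$ for $i\in[n]\setminus S_{t-1}$. The factor 2 allows for the change in $q$ caused by the stop symbol. Consequently:

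- a light coordinate that is not flagged ends the round with $|v_i|\le1/2+3\theta$;
- a flagged coordinate obeyed that bound when the round began, so it ends with $|v_i|\le1/2+6\theta$;
- a newly heavy coordinate has $|v_i|\le1/2+8\theta=1$ after Step 2.

The means in Step 4 therefore lie in $[-1,1]$. At that point $\nu$ lives on a level set of the coordinates $v_j$, $j\in S_{t-1}$. For $j\in S_t$, we have $(R\Phi_te_i)_j=\mathbf 1_{i=j}$, because $e_j\in L_t$. Together with Lemma 1(b), this gives the required directions $b_i$. Adding the truncated Gaussian and conditioning on events of positive probability keep the deficit finite, so Lemma 3 applies. ∎

Step 2 adds information to the record. We next show that it adds little, because each index recorded moves $q$ much further than the information in one symbol can account for.

Let $\Gamma=\sum|\Delta q|^2$, summed over all symbols. Let $D$ be the final deficit, and let $N$ be the number of heavy coordinates different from $\pm1$.

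**Lemma 6** *$\mathbb E\Gamma$, $\mathbb ED$ and $\mathbb EN$ are $O(T\ell)$, and $\mathbb EM=O(kT\ell^6)$.*

**Proof** For every record $\pi$ at the end of round $t$ and every vector $c$,

$$\mathbb E\big[\mathbf 1_\pi e^{c\cdot\xi}\big]\le2^te^{|c|^2/2}.$$

Indeed, Step 3 contributes at most twice the Gaussian moment generating function. Extending the record and applying Step 4 can only decrease the left side. Take $c$ to be the value of $q$ on $\pi$. Jensen's inequality gives, at the end,

$$|q|^2\le2\ln(1/\Pr(\pi))+2T\ln2.$$

Let $N_{\rm rec}$ count the indices recorded in Step 2. The record has $N_{\rm rec}+2T$ symbols, each with at most $2n+1$ possible values. Its entropy is thus at most $\lambda(\mathbb EN_{\rm rec}+2T)$, and

$$\mathbb E\Gamma=\mathbb E|q|^2\le2\lambda(\mathbb EN_{\rm rec}+2T)+2T\ln2.$$

Recording an index $i$ gives $|(R'\Delta q)_i|\ge\theta$. By Observation 3 and (2), this forces $|\Delta q|^2\ge4\lambda$. Hence $\Gamma\ge4\lambda N_{\rm rec}$. It follows that $\mathbb EN_{\rm rec}\le3T$ and $\mathbb E\Gamma\le12\lambda T$.

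Conditioning on a symbol raises the expected divergence from a fixed Gaussian by the symbol's entropy, which is at most $\lambda$. Recentering the Gaussian can only lower it. Step 3 adds at most $\ln2$ to the deficit. The error terms of Lemma 3 sum to at most $ne^{-\beta/128}=1$. Therefore

$$\mathbb E[D+N/32]\le5\lambda T+T\ln2+1.$$

Finally, let $[\mu_i]$ be the sum of the squared increments of $\mu_i$. Observation 3 gives

$$\sum_{i\le2n}[\mu_i]/\tau_T(i)\le\Gamma.\tag{5}$$

By Doob's maximal inequality, $\mathbb EN_{\rm flag}\le4\sum_{i\le n}\mathbb E[\mu_i]\le4\beta\,\mathbb E\Gamma$, where $\mathbb E[\mu_i]$ denotes the expected sum of squared increments. Lemma 1(c) now bounds $\mathbb EM$. ∎

### 4.4 Regret of the Final Recommendation

**Proof of Theorem 2** Let $x$ be the recommendation, which is a function of the record. Let $p$ be the mean of the final $\nu$, and let $v^\circ$ be the value of (4) at $\xi=p$.

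The responses impose at most $kT\le n$ inequalities on $\xi$. Apply Lemma 4 to the light coordinates of $v^\circ$, with $b_i=\Phi_Te_i$ and $c_i=a_ix_i\mathbf 1_{i>T}$. Put $v^*=v^\circ+\Delta$. Every form in $L_T$ has the same value at $v^*$ as at the vector (4) for $\xi=p+\Phi_T\Delta$. So $w(v^*)$ satisfies all responses. By Lemma 6, the expected number of $i\le n$ with $|v_i^*|<1$ is $O(T\ell)$.

We next check membership in $W$. By Jensen's inequality, (5) and Observation 3,

$$\mathbb E\sum_{i\le n}(v^*_{n+i})^2\le\eta\big(\mathbb E\Gamma+\mathbb E|\xi-q|^2\big)=\eta\,\mathbb E|\xi|^2\le8n^2\eta .$$

So with probability at least $1-1/n$, all slack coordinates have magnitude at most $1/n$. On that event $w(v^*)\in W$ and $|w(v^*)_i-a_iv_i^*|\le2a_i/n$.

Define

$$Y=\sum_{i>T}a_i(|v_i^*|-v_i^*x_i),$$

so that $0\le Y\le2na_1$. By (1), the regret on the above event is at least $Y-4a_1$. The max regret of the strategy is therefore at least $\mathbb EY-6a_1$.

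Since $c\cdot\Delta=0$ and $\mathbb E[v^\circ\mid\text{record}]=\mu$,

$$\mathbb EY\ge\sum_{i>T}a_i-O(T\ell)\,a_T-\mathbb E\sum_{i>T}a_i|\mu_i|.\tag{6}$$

For a martingale starting at zero, Davis's inequality [7] bounds the expected absolute value by an absolute constant times the expected square root of the sum of squared increments. Applying this, then Cauchy–Schwarz twice with (5), gives

$$\mathbb E\sum_{i>T}a_i|\mu_i|\le O(1)\,\mathbb E\sum_{i>T}a_i[\mu_i]^{1/2}\le O(1)\Big(\mathbb E\sum_{i>T}\tau_T(i)a_i^2\Big)^{1/2}(\mathbb E\Gamma)^{1/2}.$$

Since $a$ is nonincreasing,

$$\sum_{i>T}\tau_T(i)a_i^2\le\Big(\beta+\frac M{(k-1)T}\Big)\sum_{T<i\le kT}a_i^2 .$$

Substitute these bounds and Lemma 6 into (6), and use $Ta_T\le\sum_{i\le T}a_i$. The gain of the strategy is at most

$$O(\ell)\sum_{i\le T}a_i+O(\ell^{7/2})\Big(T\sum_{T<i\le kT}a_i^2\Big)^{1/2},$$

as required. ∎

## 5. CONCLUSIONS

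We have determined, up to polylogarithmic factors, the worst-case value of a sequence of choice queries for freely configurable products and symmetric interval priors. With equal intervals and $kT\le n$, this value grows linearly in the number of rounds and as the square root of the display size. A fixed Hadamard questionnaire achieves it, so adaptive planning has little to add in this model.

Our bounds concern guaranteed regret reduction. They do not give a multiplicative approximation of the remaining regret, nor do they bound average performance under a probabilistic prior, as in random utility models [13].

We do not know whether the logarithmic factors are necessary, or whether repeatedly asking the myopically optimal query attains the same rate as the Hadamard questionnaire. Asymmetric intervals and configuration constraints also remain open.
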